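# Limitations of Class-Based Recognition: The Local View Invariants of Point Objects under $c$ Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Unrestricted 3-D point objects have no view invariants, but some classes of objects do. We bound the invariants of an arbitrary class in terms of the number of constraints that define it. Objects consist of $n$ labeled points, images are exact, and a class is any smooth submanifold of codimension $c$. The results are local and hold near generic objects of the class.

There are at most $2c$ independent invariants. Under perspective projection, all of them can be computed from one set of at most $3c$ image points, however large $n$ is and however many points enter the constraints. The number $3c$ is attained for every $c\ge2$.

Under parallel projection, two constraints can produce an invariant that needs every point, and a different restriction holds. The camera-image pairs of objects that agree on all invariants generically fill a piece of an algebraic variety of degree at most $(6c)^{6c}$, even if the class is not algebraic. Examples reach degree $c^{(1/4-o(1))c}$.

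## 1 Introduction

Moses & Ullman (1991) proved that an image function which is independent of viewpoint for all point objects is constant. Burns *et al.* (1993) and Clemens & Jacobs (1991) reached the same conclusion independently. Moses and Ullman also showed that restricting the objects to a class sometimes produces invariants, as it does for symmetric objects. This raises the question of what a class restriction can provide in general. Could a few well-chosen constraints on a complex object make a global property of its shape readable from a single view?

We first fix the terms. An *object* is a tuple $x=(x_1,\dots,x_n)$ of points in $\mathbb R^3$. A *class with $c$ constraints* is a $C^\infty$ submanifold $C\subset\mathbb R^{3n}$ of codimension $c$. The constraints need not be algebraic, and each may involve all the points.

A *perspective camera* is a $3\times4$ matrix $P$ of rank 3. The image of $x$ is the tuple of points $[P(x_i,1)]$ in the projective plane. A *parallel camera* is a $2\times3$ matrix $P$ of rank 2, and the image is $(Px_1,\dots,Px_n)$. The *viewpoint* is the kernel of $P$. Whether two objects have the same image under $P$ depends only on the viewpoint.

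An *invariant* of $C$ is a function $\varphi$ on $C$ with the following property. Each object has a neighborhood $U$ in $C$, and a nonempty open set of cameras, such that for each of these cameras the image of $x\in U$ determines $\varphi(x)$. No continuity is assumed. The rule that computes $\varphi$ may depend on the camera, and it may fail for other cameras. Any recognition function that takes a single value on all views of each object defines an invariant. This includes functions designed only for calibrated or scaled orthographic cameras, so our upper bounds apply to all of these.

Invariants have been constructed for polyhedra, symmetric objects and various incidence structures (Rothwell *et al.* 1993, Zisserman *et al.* 1995, Carlsson 1998). The closest earlier work is that of Basri & Moses (1999). They ask how wide the range of classes with invariants is, and give algebraic tests for whether the objects of a given class can be identified from single images. More recently, Ottaviani & Thomas (2026) studied when two configurations have a common image. We know of no earlier bound, in terms of $c$ alone, on the number of points or on the degree that the invariants of a class can require.

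In Section 2 we give a local form of the reachability partition of Moses and Ullman, and show that there are at most $2c$ independent invariants. In Section 3 we show that the images of a reachability class are generically algebraic and contain a very large family of straight lines. The two main results follow from this. Near a generic object, perspective invariants involve at most $3c$ points (Section 4). Under parallel projection, the degree of the image variety is bounded in terms of $c$ (Section 5).

The proofs borrow the chain construction of Krener (1974), the multiplicity argument of Nadel (1991), Campana (1991) and Kollár *et al.* (1992), and the deformation theory of rational curves (Kollár 1996). Varieties with the very largest families of lines were classified by B. Segre and by Rogora (1994).

## 2 Reachability in a class with $c$ constraints

We treat both projections together, putting $h=3$ for perspective and $h=2$ for parallel cameras. Represent a viewpoint by a nonzero vector $v\in\mathbb R^{h+1}$. The line of sight through $x_i$ has direction

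$$e_i=v\quad\text{(parallel)},\qquad e_i=(v_1,v_2,v_3)-v_4x_i\quad\text{(perspective)}.$$

The displacements along the lines of sight form the space

$$V_{x,v}=\{(\lambda_1e_1,\dots,\lambda_ne_n):\lambda\in\mathbb R^n\}.$$

When all $e_i\ne0$, this is the kernel of the differential of the imaging map. Throughout, to *shrink* an open set means to replace it by a nonempty open subset.

**Claim 1:** Let $C$ have $c$ constraints. Under either projection, every nonempty open subset of $C$ can be shrunk to a set $U$ with a submersion $\tau:U\to\mathbb R^k$, with connected fibers, such that the invariants of $U$ are exactly the functions of $\tau$. Moreover $k\le2c$.

**Proof:** Write $C$ locally as $G=0$, where $G$ is a submersion to $\mathbb R^c$. The map $\lambda\mapsto dG_x(\lambda_1e_1,\dots,\lambda_ne_n)$ has a $c\times n$ matrix that is linear in $v$. Let $r\le c$ be its largest rank, over all $v$ and all $x$ in the open set. Choose an $r\times r$ minor $\Delta$, and shrink so that $\Delta(x,\cdot)$ is a nonzero polynomial for every $x$. Call $(x,v)$ *regular* if $\Delta(x,v)\neq0$ and all $e_i\ne0$.

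Cramer's rule gives vector fields $\xi_v^1,\dots,\xi_v^{n-r}$, polynomial in $v$, with values in $T_xC\cap V_{x,v}$. At regular pairs they are a basis of this space. Let $\mathfrak g$ be the Lie algebra generated by these fields, for all $v$. Since they are polynomial in $v$, any nonempty open set of viewpoints generates the same $\mathfrak g$.

Shrink to a set on which $\dim\mathfrak g(x)$ is maximal. By the Frobenius theorem we obtain $U$ and a submersion $\tau$ whose fibers $F$ are connected and satisfy $T_xF=\mathfrak g(x)$. At regular pairs,

$$T_xC\cap V_{x,v}=T_xF\cap V_{x,v},\quad\text{of dimension }n-r.\tag{1}$$

The flow of $\xi_v^j$ preserves the image from $v$. Locally, an invariant is therefore constant along these flows for an open set of $v$. By the Chow–Rashevskii theorem, flows of fields whose brackets span the tangent spaces of a connected manifold join any two of its points. Hence an invariant is locally constant on $F$, and so constant on $F$.

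Conversely, near a regular pair the map $(x,P)\mapsto(\text{image},P)$ has constant rank, and by (1) its kernel is annihilated by $d\tau$. Thus $\tau$ locally factors through this map, and is an invariant.

Finally, choose three general viewpoints. They are regular for $x$, and their lines of sight through each $x_i$ are independent. The three spaces $V_{x,v}$ therefore span $\mathbb R^{3n}$. By (1), each has an $r$-dimensional image in $\mathbb R^{3n}/T_xF$. So

$$c+k\le3r\le3c.\tag{2}$$

□

We call the fibers of $\tau$ *reachability classes*. Any two objects in a fiber are joined by a sequence in which successive objects share an image. The claim remains true on any smaller open set on which $\tau$ has connected fibers.

The bound $2c$ is attained under parallel projection by making $c+3$ points coplanar. The affine coordinates of $c$ of them relative to the other three are then invariants.

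## 3 The images of a reachability class

Fix a reachability class $F$. For parallel projection put $\hat F=F$. For perspective projection put

$$\hat F=\{(\mu_1(x_1,1),\dots,\mu_n(x_n,1)):x\in F,\ \mu_i>0\}.$$

Let $\mathcal P$ be the space of $h\times(h+1)$ matrices, let $M=h(h+1)+hn$, and define

$$\Psi:\mathcal P\times\hat F\to\mathbb R^M,\qquad\Psi(P,z)=(P,Pz_1,\dots,Pz_n).$$

Call $(P,z)$ regular if $P$ has rank $h$ and the underlying object and viewpoint are regular. At such a pair, the projection $\hat F\to F$ identifies $\ker d\Psi$ with the space (1). Thus $\Psi$ has constant rank $N$ at regular pairs, with kernel of dimension $n-r$.

Moving the camera along a line $P+tQ$ moves $\Psi(P,z)$ along a line. The next claim says that these lines belong to a family whose codimension is bounded independently of $n$. Zariski closures are taken in $\mathbb C^M$.

**Claim 2:** Every nonempty open set of regular pairs can be shrunk to a product $O=O_1\times O_2$ with the following properties.

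(a) $Y=\Psi(O)$ is an $N$-dimensional submanifold, and its Zariski closure $\bar Y$ is irreducible of dimension $N$.

(b) There is a nonempty submanifold $H\subset Y\times\mathbb R^M$ of pairs $(a,b)$ such that $a$ is a smooth point of $\bar Y$ and the line $a+tb$ lies in $\bar Y$. The projection $H\to Y$ is a submersion, and its nonempty fibers $H_a$ have dimension at least $M-hr$.

(c) For parallel projection, the local sections of $H$ and their iterated brackets span $TY$ on a nonempty open set.

The proof is given in Appendix 2, using a criterion for algebraicity from Appendix 1.

## 4 Invariants under perspective projection

For a set $S$ of indices, write $x_S=(x_i)_{i\in S}$.

**Claim 3:** Let $C$ have $c$ constraints, and consider perspective projection. Every nonempty open subset of $C$ can be shrunk to a set $U$ for which there is a set $S$ of at most $3c$ indices with the following property. The sub-objects $x_S$, $x\in U$, form a class $U_S$ with at most $c$ constraints, and the invariants of $U$ are exactly the invariants of $U_S$, evaluated at $x_S$.

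In particular, a recognition scheme on $U$ loses no invariant by ignoring all image points outside $S$.

**Proof:** Start with $U$ from Claim 1. Let $T_i\subset\mathbb R^{3n}$ be the space of displacements of the $i$-th point alone, and let $F$ denote the reachability class through $x$. Let $S(x)$ consist of those $i$ for which

$$T_i\not\subset T_xF+V_{x,v}\tag{3}$$

holds at some regular $v$. By (1), the right side has constant dimension at regular pairs. Condition (3) is therefore open in $(x,v)$, and Zariski open in $v$.

Choose $x^0$ with $|S(x^0)|$ maximal, and shrink $U$ around it so that $S(x)=S$ is constant. A general $v$ satisfies (3) at $x^0$ for all $i\in S$. Apply Claim 2 to the reachability class of $x^0$, starting from an open set on which (3) holds for all $i\in S$.

Write points of $\mathbb C^M$ as $a=(a_0,a_1,\dots,a_n)$, with $a_0$ the camera and $a_i\in\mathbb C^3$. Scaling $a_1,\dots,a_n$ by real factors close to 1 maps a small open subset of $Y$ into $Y$. Such scalings preserve $\bar Y$. They are Zariski dense in $(\mathbb C^*)^n$, so this whole group preserves $\bar Y$.

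Take $a=\Psi(P,z)$ with $(P,z)\in O$ and $H_a$ nonempty. If $T_aY$ contained the $i$-th factor, every displacement of the $i$-th image point alone would be produced by a vector of $T_xF$, with the camera fixed. This would contradict (3). Hence $T_a\bar Y$ contains no factor with index in $S$.

Appendix 3 shows that, in this situation, the vectors $b$ for which the line $a+tb$ lies in $\bar Y$ form a set of dimension at most $M-|S|$. By Claim 2(b), that dimension is at least $M-3r$. Therefore

$$|S|\le3r\le3c.$$

It remains to discard the other points. At a regular pair put $V'=V_{x,v}+\sum_{i\notin S}T_i$. This is the kernel of the differential of the map that sends $x$ to the image of $x_S$. By the definition of $S$, we have $V'\subset T_xF+V_{x,v}$. Together with (1), this gives

$$T_xC\cap V'\subset T_xF,\qquad T_xC+V'=T_xC+V_{x,v}.$$

Thus the map $(x,P)\mapsto(\text{image of }x_S,P)$ has constant rank near each regular pair, and $\tau$ locally factors through it.

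The first inclusion also shows that $d\tau$ vanishes on the kernel of the differential of $x\mapsto x_S$. Shrink $U$ to a coordinate box on which that projection has constant rank and $\tau$ is a function of $x_S$ with connected fibers. Then $U_S$ is a submanifold of codimension at most $c$, and $\tau$ is an invariant of $U_S$. By Claim 1, so is every invariant of $U$. The converse is immediate. □

### 4.1 The bound is attained

**Claim 4:** For every $c\ge2$ there is a class of objects with $3c$ points and $c$ constraints that has a perspective invariant requiring all $3c$ image points, on every open subset of the class. The invariant is computed without knowledge of the camera.

**Proof:** For $c=2$ take the known butterfly configuration (see Zisserman *et al.* 1995). It consists of six points such that the lines $x_3x_4$ and $x_5x_6$ both meet the line $x_1x_2$. The cross ratio of $x_1$, $x_2$ and the two intersection points can be read from a general image.

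To pass from $c$ to $c+1$, remove one point $p$ and add four coplanar points $p_1,\dots,p_4$ whose lines $p_1p_2$ and $p_3p_4$ meet at $p$. This adds three points and one constraint. The image of $p$ is found by intersecting two image lines. By induction, the cross ratio is a rational function of the image that depends on each of the $3c$ image points. We keep only objects in general position.

For a general object and camera, every nearby image comes from a nearby object of the class. For the butterfly, lift $x_1,x_2,x_3,x_5$ freely, and back-project the other two points onto the resulting planes. For a replaced point, choose a plane through the recovered $p$ and back-project the four new points onto it. Hence each image point can be moved alone so as to change the invariant, and none can be omitted. □

### 4.2 Classes without invariants

Claim 3 extends the nonexistence theorem to a wide range of constrained classes.

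**Claim 5:** Let $C$ be a connected real-analytic class with $c<n/3$ constraints, preserved by a transitive group of permutations of the labels. Under perspective projection, every invariant of $C$ is locally constant on a dense open subset. In particular, every continuously differentiable invariant is constant.

**Proof:** On a connected piece of $C$ with analytic equations, the fields $\xi_v^j$ are analytic. The rank that defines $r$ is maximal outside a proper analytic subset, and so are the dimensions of $\mathfrak g(x)$, $\mathfrak g(x)+V_{x,v}$ and $\mathfrak g(x)+V_{x,v}+T_i$. The construction in Claim 3 therefore gives the same $S$ on a dense open subset of the piece.

By (3), $S$ is determined by the reachability classes, which are determined by the invariants. So overlapping pieces give the same $S$, and every permutation that preserves $C$ preserves $S$. Since $|S|\le3c<n$, transitivity forces $S=\emptyset$. □

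We can also locate the invariants that need the fewest constraints.

**Claim 6:** Suppose that $C$ and a perspective invariant $\varphi$ are unchanged by affine transformations of space, and that $\varphi$ is constant on no nonempty open set. Then $c\ge2$. If $c=2$, then near a generic object $C$ is defined by two equations in at most six of the points.

**Proof:** Take $U$ and $S$ from Claim 3, and let $U_S$ have $c'\le c$ constraints. Suppose $c'\le1$. Applying Claim 3 to $U_S$, we find an open set on which $\varphi$ depends on at most three points, subject to at most one constraint. Collinearity needs two constraints and coincidence needs three, so these points are generically affinely independent. Nearby tuples are then related by affine maps close to the identity. This makes $\varphi$ constant on an open set, a contradiction.

Hence $c\ge c'\ge2$. If $c=2$, then $U$ has the same dimension as $U_S\times(\mathbb R^3)^{n-|S|}$ and is open in it. □

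## 5 Invariants under parallel projection

### 5.1 An invariant that needs every point

Claim 3 is false for parallel projection. Divide $n\ge6$ points into two closed polygons. The vector area of a polygon is $\frac12\sum x_i\times x_{i+1}$. Require the two vector areas $A_1,A_2$ to be nonzero and parallel. This is a class with two constraints.

A camera with rows $p,q$ gives image polygons with signed areas $(p\times q)\cdot A_j$. The ratio of these areas is an invariant, and it depends on every image point.

For a general object and camera, every nearby image comes from a nearby object of the class. Lift the image with the old depths, then shear the first polygon along the viewing direction until $A_1$ is parallel to $A_2$. So no image point can be omitted.

### 5.2 An upper bound on the degree

The level sets of the area ratio are quadrics, whatever the value of $n$. A bound of this kind holds for every class.

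**Claim 7:** Let $C$ have $c\ge1$ constraints, and let $F$ be a reachability class for parallel projection, as in Claim 1. Every nonempty open subset of $F$ can be shrunk to a set $F'$ such that the Zariski closure of

$$\{(P,Px_1,\dots,Px_n):P\in\mathcal P,\ x\in F'\}$$

is irreducible and has the same dimension $N$ as this set. Its codimension is at most $2c$, and its degree is at most $(6c)^{6c}$.

**Proof:** Apply Claim 2 and take $F'=O_2$. Since $O_1$ is Zariski dense in $\mathcal P$, the closure in question is $\bar Y$. We have $N=6+\dim F-(n-r)$, so (2) gives $M-N=c+k-r\le2c$. Appendix 4, with $d=2c$, gives the degree bound. □

A variety of degree $D$ is the zero set of polynomials of degree at most $D$. Near a generic camera-image pair, membership in the images of a reachability class is therefore decided by polynomial equations of degree at most $(6c)^{6c}$. This bound depends neither on $n$ nor on the form of the constraints. Only the constant in its exponent can be improved.

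**Claim 8:** For infinitely many $c$ there is a class with $c$ constraints for which the degree in Claim 7 is at least $c^{(1/4-o(1))c}$.

The construction is given in Appendix 5. Its invariants use knowledge of the camera, as our definition permits.

## 6 Conclusion

For a smooth class of labeled point objects with $c$ constraints, we have shown the following near generic objects.

- There are at most $2c$ independent invariants.
- Under perspective projection, all invariants belong to one sub-object with at most $3c$ points. The bound is attained for every $c\ge2$.
- Under parallel projection, an invariant may need all the points, but the images of a reachability class are algebraic. For $c\ge1$ their degree is at most $(6c)^{6c}$, and it can be as large as $c^{(1/4-o(1))c}$.

For perspective cameras the question in the introduction thus has a negative answer. An invariant that needs $m$ image points near generic objects requires at least $m/3$ constraints. Since the upper bounds do not depend on $n$, they apply to the vertices of polygonal curves and meshes of any fineness.

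We have not treated noise, unknown correspondence, or the occluding contours of smooth surfaces. Our invariants are also local. A globally consistent recognition function obeys all the upper bounds above, but a local invariant need not extend to such a function.

## Appendix 1

Here we prove that a manifold connected by line segments is algebraic.

A *ruling* of a submanifold $Y\subset\mathbb R^M$ is a local vector field $\eta$ such that $y+t\eta(y)\in Y$ for small $t$, locally uniformly in $y$. We say that $Y$ is *generated by lines* at a point if finitely many rulings and their iterated brackets span the tangent space there.

**Claim 9:** Let $Y$ be a smooth submanifold of dimension $N\ge1$ that is generated by lines at some point. Then some nonempty open subset of $Y$ has an irreducible Zariski closure of dimension $N$ and degree at most $N^N$.

**Proof:** Shrink $Y$ so that fixed rulings generate it at every point. Shrink again so that its Zariski closure is minimal. A polynomial that vanishes on a nonempty open subset then vanishes on $Y$. It follows that the closure is irreducible. Its dimension is at least $N$.

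We first build chains. From any point $y_0$, consider steps $y_l=y_{l-1}+t_l\eta_l(y_{l-1})$, where each $\eta_l$ is one of the rulings. Suppose that $(t_1,\dots,t_l)\mapsto y_l$ has rank $l<N$ at some small parameter. The rulings cannot all be everywhere tangent to its local image, since their brackets would be tangent too. Adding a step along a ruling that is not tangent raises the rank to $l+1$.

After $N$ steps, let $T\subset Y\times\mathbb R^N$ be a small neighborhood of the resulting parameter $(y_0,t_1,\dots,t_N)$. Each vertex $y_l:T\to Y$ is a submersion, because steps with small $t_l$ are local diffeomorphisms. With $y_0$ fixed, $y_N$ covers an open set.

Let $R_m$ be the space of restrictions to $Y$ of real polynomials of degree at most $m$. We show that

$$\dim R_m\le\binom{Nm+N}{N}.\tag{4}$$

Otherwise the map from $R_m$ to jets of order $Nm$ at $y$ has a nonzero kernel for every $y$. On an open set this map has constant rank. There we can choose a smooth family of polynomials $p_y$ of degree at most $m$, nonzero on $Y$, with order greater than $Nm$ at $y$. All orders of vanishing are measured along $Y$.

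Take chains starting in that open set, and write $p_\sigma=p_{y_0(\sigma)}$ for $\sigma\in T$. We prove by induction that $p_\sigma$ has order greater than $(N-l)m$ at $y_l(\sigma)$, for all $\sigma$.

We use a fact that follows from Taylor's formula. If all derivatives of order less than $\mu$ of a function $g(\alpha,\beta)$ with respect to $\beta$ vanish along a graph $\beta=\beta(\alpha)$, then all its derivatives of order less than $\mu$ vanish there.

Assume the statement for some $l<N$, and put $\mu=(N-l)m+1$. Apply the fact to $p_\sigma(y)$ along $y=y_l(\sigma)$. Each $\sigma$-derivative of $p_\sigma$ of order less than $\mu-m$ then has order greater than $m$ at $y_l(\sigma)$. It is a polynomial of degree at most $m$, so it vanishes on the next line of the chain, and hence at $y_{l+1}(\sigma)$.

Now apply the fact to $p_\sigma(y_{l+1}(\sigma'))$ along $\sigma=\sigma'$. Its $\sigma'$-derivatives of order less than $\mu-m$ vanish there. Since $y_{l+1}$ is a submersion, $p_\sigma$ has order at least $\mu-m$ at $y_{l+1}(\sigma)$. This completes the induction.

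For $l=N$ we find that $p_{y_0}$ vanishes on an open subset of $Y$, a contradiction. This proves (4).

For a variety of dimension $N'$ and degree $D$, the Hilbert function $\dim R_m$ is asymptotic to $Dm^{N'}/N'!$. So (4) gives $N'=N$ and $D\le N^N$. □

## Appendix 2

Here we prove Claim 2. Shrink $O$ so that $\Psi$ is a submersion of $O$ onto a submanifold $Y$.

**Step 1: $Y$ is generated by lines.** Let $O'\subset O$ and $\mathcal Q\subset\mathcal P$ be any nonempty open sets. For a local section $a\mapsto(P(a),z(a))\in O'$ of $\Psi$ and for $Q\in\mathcal Q$, the field $a\mapsto\Psi(Q,z(a))$ is a ruling. Call these the *camera rulings*. In the perspective case, add the rulings that scale a single $a_i$, $i\ge1$.

Suppose these rulings generate $TY$ nowhere. Where their brackets span a space of maximal dimension, the Frobenius theorem gives a local function $u$, with $du\ne0$, that all of them annihilate. On a small product set in $O'$, the function $u\circ\Psi$ is then independent of $P$. In the perspective case it is also independent of the scales $\mu_i$. It is therefore a function of $x\in F$.

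The differential of this function vanishes on $\ker d\Psi$, that is, on the space (1), for an open set of viewpoints. Hence the function is annihilated by $\mathfrak g$, and its differential is zero. This contradicts $du\neq0$, because $\Psi$ is a submersion.

Claim 9 now gives (a) after shrinking. Further shrinking does not change $\bar Y$.

**Step 2: an algebraic family.** Shrink $O$ to a product $O_1\times O_2$ for which the Zariski closure $Z$ of $O_2$ is minimal, hence irreducible. The polynomial map $\Psi$ sends $\mathcal P_{\mathbb C}\times Z$ dominantly to $\bar Y$. It is linear in $P$, so $\bar Y$ is a cone. Since $\dim Z\ge\dim\hat F$, the generic dimension $f$ of the kernel of its differential satisfies $f\ge n-r$.

By Hironaka (1964), there is a smooth projective variety $X$ with a birational morphism to $\mathbb P(\bar Y)$, defined over $\mathbb R$, that is an isomorphism over the smooth points. We obtain a dominant rational map

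$$\Phi:\mathbb P(\mathcal P_{\mathbb C})\times Z_{\rm smooth}\dashrightarrow X.$$

Its source is smooth and its target is projective, so it is defined outside a set of codimension at least 2. The matrices of rank less than $h$ also have codimension 2.

Choose a general triple $(P,Q,z)$. By Zariski density we may take it real, with $(P,z)\in O$. Let $\ell$ be the projective line through $P$ and $Q$. Then:

- every matrix on $\ell$ has rank $h$;
- $\Phi$ is defined along $\ell\times\{z\}$, and restricts to a morphism $\gamma:\ell\to X$;
- $\Psi(P,z)$ is a smooth point of $\bar Y$, and $d\Phi$ is surjective at $(P,z)$.

**Step 3: a degree estimate.** Along $\ell$, the differential of $\Phi$ is a generically surjective map of vector bundles

$$T_{\mathbb P(\mathcal P_{\mathbb C})}|_\ell\oplus(T_zZ\otimes\mathcal O)\longrightarrow\gamma^*T_X.\tag{5}$$

Its source is generated by global sections and has degree $h(h+1)$. Let $\mathcal K$ be its kernel, which has rank $f$.

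The matrices on $\ell$ define a surjection $\mathcal O^{h+1}\to\mathcal O(1)^h$, whose kernel $\mathcal L$ is a line bundle of degree $-h$. At a general point of $\ell$, a vector of $\mathcal K$ leaves the camera fixed and moves each $z_i$ along the kernel of the camera. Since $\mathcal L^{\oplus n}$ is a subbundle of $\mathcal O^{(h+1)n}$, it follows that $\mathcal K\subset\mathcal L^{\oplus n}$. Therefore $\deg\mathcal K\le-hf$.

The image of (5) has full rank, so

$$\delta:=\deg\gamma^*T_X\ \ge\ h(h+1)+hf\ \ge\ M-hr.$$

Also, $\gamma^*T_X$ is generically generated by global sections. It is thus a sum of line bundles of nonnegative degrees.

**Step 4: the family of lines.** We use the following standard theorem (Kollár 1996, II.1.7 and II.3.5.4). Let $X$ be smooth and projective, and let $\gamma:\mathbb P^1\to X$ be such that $\gamma^*T_X$ is a sum of line bundles of nonnegative degrees. Then $\operatorname{Hom}(\mathbb P^1,X)$ is smooth at $\gamma$, with tangent space $H^0(\gamma^*T_X)$, and evaluation at a point of $\mathbb P^1$ is smooth at $\gamma$. By the Riemann–Roch formula, the fibers of evaluation have dimension $\delta$.

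Compose a morphism near $\gamma$ with $X\to\mathbb P^{M-1}$. The result has degree one, so it has the form $[t_0:t_1]\mapsto[t_0a+t_1b]$, with $(a,b)$ determined up to a common factor. This assignment is an immersion, since $T_X\to T_{\mathbb P^{M-1}}$ is injective at a general point of the curve.

The real morphisms near $\gamma$ thus give a manifold $H$ of real pairs $(a,b)$ near $(\Psi(P,z),\Psi(Q,z))$. Near the smooth point $\Psi(P,z)$, the real points of $\bar Y$ form an $N$-dimensional manifold, which must coincide with $Y$. So $H\to Y$ is a submersion with fibers of dimension $\delta$. This proves (b).

The manifold $H$ contains the pairs that come from all real triples close to $(P,Q,z)$. Its sections therefore include the camera rulings for suitable $O'$ and $\mathcal Q$. Step 1 gives (c). □

## Appendix 3

Here we show that each image point on which a variety depends costs one dimension in its family of lines.

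**Claim 10:** Let $\bar Y\subset\mathbb C^M=\mathbb C^{12}\times(\mathbb C^3)^n$ be a variety preserved by independent scalings of the last $n$ factors. Let $a$ be a smooth point with $a_1,\dots,a_n\neq0$. Suppose that $T_a\bar Y$ does not contain the $i$-th factor for any $i$ in a set $S\subset\{1,\dots,n\}$. Then

$$L=\{b:a+tb\in\bar Y\text{ for all }t\}$$

has dimension at most $M-|S|$.

**Proof:** Choose a complement $E_i$ to $\mathbb Ca_i$ in $\mathbb C^3$. Every vector is uniquely of the form $s\cdot a+w$, where

$$s\cdot a=(0,s_1a_1,\dots,s_na_n),\qquad w\in\mathbb C^{12}\times E_1\times\dots\times E_n.$$

Put $s_0=0$. We degenerate the lines toward those with $w=0$, which only rescale the image vectors.

Let $L'$ be an irreducible component of $L$. It is a cone, so it contains $0$. Let $B$ be the closure of

$$\{(\epsilon,s,w):\epsilon\ne0,\ s\cdot a+\epsilon w\in L'\}.$$

Then $B$ is irreducible of dimension $\dim L'+1$ and contains the origin. Hence $B_0=B\cap\{\epsilon=0\}$ is nonempty and has dimension $\dim L'$.

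For a point of $B$ with $\epsilon\ne0$, we have $a+t(s\cdot a+\epsilon w)\in\bar Y$. Divide the $i$-th factor by $1+ts_i$, for $t$ such that none of these numbers vanishes. We get

$$a+\epsilon t\,w(t)\in\bar Y,\qquad w(t)_i=\frac{w_i}{1+ts_i}.$$

Every point of $B_0$ is a limit of such points. Thus, at each point of $B_0$, we have $w(t)\in T_a\bar Y$ for all but finitely many $t$.

Let $w^\sigma$ be the part of $w$ in the factors with $s_i=\sigma$. The functions $1/(1+t\sigma)$ for distinct $\sigma$ are linearly independent. Therefore

$$w^\sigma\in T_a\bar Y\quad\text{for every }\sigma.\tag{6}$$

Partition the values of $s$ into finitely many sets, according to which of the $s_i$, $i\in S$, are zero and which are equal. Consider a set on which they take $j$ distinct nonzero values. It has dimension $n-|S|+j$.

By scaling invariance, $T_a\bar Y$ contains the line $\mathbb Ca_i$ in the $i$-th factor. So it does not contain $E_i$ for $i\in S$. For fixed $s$, each of the $j$ values therefore gives, through (6), a nontrivial linear condition on its own block of $w$. Hence $w$ lies in a space of dimension at most $M-n-j$.

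Adding the two dimensions gives $\dim B_0\le M-|S|$. □

## Appendix 4

Here we remove the dependence on $N$ from the degree bound of Claim 9, by passing to a linear section.

**Claim 11:** Let $Y$, $\bar Y$ and $H$ have properties (a)–(c) of Claim 2, with fibers $H_a$ of codimension at most $d$ in $\mathbb R^M$, where $d\ge1$. Then $\deg\bar Y\le(3d)^{3d}$.

**Proof:** We may assume $N<M$. Shrink $Y$ so that (c) holds everywhere and $D^0_a=\operatorname{span}H_a$ has constant dimension. Then $D^0$ is a subbundle of $TY$, and no proper subbundle containing it is closed under brackets. After shrinking further, we obtain subbundles

$$D^0\subset D^1\subset\dots\subset D^\rho=TY,\qquad D^j=D^{j-1}\oplus\mathbb R[u_j,w_j],$$

where $u_j,w_j$ are sections of $D^{j-1}$.

Fix $a\in Y$ and a nonzero $b_0\in H_a$. Choose $b_1,\dots,b_s\in H_a$ that form a basis of $D_a^0$ modulo $T_{b_0}H_a$. Then $s+\rho=N-\dim H_a\le d$. Choose also a linear space of dimension at most $d$ that is transverse to all the spaces $T_{b_l}H_a$.

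Let $A_0$ be spanned by this space, the $b_l$, and the vectors $u_j(a),w_j(a)$. Then

$$\dim A_0\le d+s+1+2\rho\le3d+1.$$

Put $A=a+A_0$. The space $A_0$ is transverse to every $D^j_a$. So $Y'=Y\cap A$ is a manifold near $a$, of some dimension $N'$ with $1\le N'\le3d$. The spaces $D^j\cap A_0$ form subbundles of $TY'$ whose ranks increase by one.

By transversality, $H\cap(Y'\times A_0)$ submerses onto $Y'$ near each $(a,b_l)$. Its local sections are rulings of $Y'$. Their values at $a$ span

$$(T_{b_0}H_a\cap A_0)+\operatorname{span}(b_1,\dots,b_s)=D_a^0\cap A_0.$$

Finitely many of them therefore form a frame of $D^0\cap A_0$ near $a$.

The bracket at $a$ of two sections of $D^{j-1}$, taken modulo $D^{j-1}$, depends only on their values at $a$. Since $u_j(a),w_j(a)\in A_0$, the sections of $D^{j-1}\cap A_0$ and their brackets span $D^j\cap A_0$ near $a$. By induction, $Y'$ is generated by lines at $a$.

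The intersections used are transverse. By the implicit function theorem, $Y\cap A$ and these finitely many rulings vary smoothly with the affine space $A$. Thus $Y\cap A$ is generated by lines at some point for an open set of real $A$, and this set is Zariski dense.

By Bertini's theorem, a general positive-dimensional linear section of an irreducible complex variety is irreducible and has the same degree. Choose such an $A$ in our open set. By Claim 9, the irreducible $N'$-dimensional variety $\bar Y\cap A_{\mathbb C}$ contains an $N'$-dimensional variety of degree at most $(N')^{N'}$. The two are equal, so $\deg\bar Y\le(3d)^{3d}$. □

## Appendix 5

Here we prove Claim 8. Let $q\ge3$ and $s=q^2$, and identify $\mathbb R^s$ with the $q\times q$ matrices. Let the components of $g:\mathbb R^s\to\mathbb R^s$ be general linear combinations of the minors of all sizes, including the constant 1.

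Each minor, and hence $g$, is affine along every line whose direction has rank one. There are $\binom{2q}{q}-1-s\ge s$ linearly independent minors of size at least two. So no nonzero combination of the components of $g$ is an affine function.

Take $n=2s$ points. Collect the three coordinates of the first $s$ points in $X_1,X_2,X_3\in\mathbb R^s$, and those of the others in $W_1,W_2,W_3$. Define the class by

$$\operatorname{rank}X_3=1,\qquad W_3=dg_{X_1}(X_3).$$

It has $c=(q-1)^2+q^2$ constraints. After a linear change of image coordinates, a general camera produces the image

$$\tilde X_j=X_j+u_jX_3,\qquad\tilde W_j=W_j+u_jW_3\qquad(j=1,2).$$

The quantity $J=W_1-g(X_1)=\tilde W_1-g(\tilde X_1)$ is an invariant.

We show that the reachability classes are locally the level sets of $J$. Use $X_1,X_2,X_3,W_2,J$ as coordinates on the class. With the image fixed, $X_3$ can vary freely among the rank one matrices, and it determines the other depths through $W_3=dg_{\tilde X_1}(X_3)$. A smooth invariant $\psi$ is therefore annihilated by the displacements

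$$\delta X_3=\zeta,\quad\delta X_j=-u_j\zeta,\quad\delta W_2=-u_2\,dg_{X_1+u_1X_3}(\zeta),\quad\delta J=0,$$

for every $\zeta$ tangent to the rank one matrices at $X_3$. These are polynomial in $u_1,u_2$, so this holds for all $u_1,u_2$.

Taking $u_1=u_2=0$ shows that $\psi$ is locally independent of $X_3$. Now take $\zeta=X_3$, and note that any open set of rank one matrices spans $\mathbb R^s$. The case $u_2=0$ shows that $\psi$ is independent of $X_1$. The case $u_1=0$ then gives

$$\partial_{X_2}\psi+\partial_{W_2}\psi\circ dg_{X_1}=0$$

for an open set of $X_1$. So the combination $\partial_{W_2}\psi\circ g$ is affine. This forces $\partial_{W_2}\psi=0$, and then $\partial_{X_2}\psi=0$. Thus $\psi$ is locally a function of $J$.

For a fixed general camera, the images of a reachability class therefore fill an open subset of the variety $\tilde W_1=g(\tilde X_1)+J$. This variety is a component of a linear section of $\bar Y$. By Bézout's inequality, $\deg\bar Y$ is at least the number of isolated complex solutions of $g=0$.

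The minors are the Plücker coordinates on a dense affine chart of the $s$-dimensional Grassmannian of $q$-planes in $\mathbb C^{2q}$. Since $g$ is general, the number of solutions is the degree of this Grassmannian. By the hook length formula, that degree is $s!$ divided by a product of $s$ integers smaller than $2q$. Hence

$$\deg\bar Y\ \ge\ \frac{s!}{(2q)^s}\ \ge\ \left(\frac q6\right)^{q^2}=c^{(1/4-o(1))c}.$$

□
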